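\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{ex}[thm]{Example}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{Optimal estimation of means and variances\\ in a Markov linear model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

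\begin{abstract}
In the Markov linear model of Gutierrez and M\"uller, the response is a sum of independent random contributions selected by categorical predictors. They found asymptotically normal estimators for comparing the means and variances of these contributions. We determine the optimal limiting variance when the laws of the contributions are unknown, and we give an explicit estimator that attains it.

The estimator uses the convolution identities between the laws observed along different paths. Its central limit theorem needs only second moments for means and fourth moments for variances. A matching local minimax lower bound holds if the characteristic functions have no zeros, or if the laws have an exponential moment on one side. In particular it holds for nonnegative contributions.

The gain over the earlier estimators, over weighted least squares, and over moment methods of every order can be arbitrarily large.
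\end{abstract}

\section{Introduction}

We consider the linear model of Gutierrez and M\"uller \cite{GM20} for a quantitative response and $c$ categorical predictors. Level $i$ of predictor $j$ carries a random contribution $S(i,j)$ with its own unknown law, and the contributions are independent. A Markov chain selects one level of each predictor. One records the selected levels, called a path, and the sum of their contributions. The main theorem of \cite{GM20}, Theorem 10 there, is a central limit theorem for estimators that serve to compare the means and variances of the contributions. It leaves open how small the limiting variance can be made.

Two predictors with two levels each already show where precision can be gained. Let $m_{ij}$ and $\varphi_{ij}$ be the mean and the characteristic function of $S(i,1)+S(j,2)$. A standard linear model uses the single relation
\[
m_{11}+m_{22}=m_{12}+m_{21}.
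\]
Independence of the contributions gives a continuum of relations,
\begin{equation}\label{eq:twobytwo}
\varphi_{11}(t)\varphi_{22}(t)=\varphi_{12}(t)\varphi_{21}(t),\qquad t\in\R .
\end{equation}
The empirical characteristic functions violate \eqref{eq:twobytwo} slightly. The violation is observable, and it is correlated with the error of an estimator. We predict the error from the violation by ridge regression and subtract the prediction.

We carry this out for any number of predictors and any transition matrices, and prove the following about the resulting estimator.
\begin{enumerate}
\item Under the moment conditions of \cite{GM20} alone, it is asymptotically normal. Its limiting variance $V$ is given by an orthogonal projection and is estimated consistently (Theorem \ref{thm:clt}).
\item The number $V$ is the exact local asymptotic minimax variance among all estimators, even those that know the transition matrices (Theorem \ref{thm:lower}). For the lower bound we assume zero-free characteristic functions or a one-sided exponential moment.
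\item No smooth estimator built from sample moments has a limiting variance below $V$ (Theorem \ref{thm:moments}). There are laws for which all such estimators, of whatever order, lose an arbitrarily large factor (Example \ref{ex:gain}).
\item For generic densities the estimator is semiparametrically efficient in the classical sense. For Gaussian contributions, and for generic binary ones with all transitions allowed, it attains the parametric Cram\'er--Rao bound without being told the family (Theorem \ref{thm:pointwise}).
\end{enumerate}

The main difficulty lies in the lower bound. A perturbation of the observed laws that respects \eqref{eq:twobytwo} to first order need not come from a perturbation of the laws of the contributions. Recovering the latter is a deconvolution, which can destroy positivity. In fact the usual information bound can be much smaller than $V$ (Example \ref{ex:gap}). We show that the obstruction disappears after an arbitrarily small change of the laws: an exponential tilt, followed by a compound geometric noise adapted to the perturbation.

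\subsection{Motivation}
The model comes from quality control \cite{GM19,GM20}. The predictors are the stations of a production line, the levels are parallel machines, and only the finished product is measured. Two machines must then be compared against the noise of all the other stations. The number of products needed to detect a small difference is proportional to the limiting variance of the estimator. Processing times and defect counts are nonnegative, so our lower bound applies to them with no condition on their shape.

\subsection{Related work}
The closest work is \cite{GM20}, which extends the case of uniform transitions in \cite{GM19}. Its comparison of two levels requires all transitions to be possible, and it gives no lower bound. Lemma \ref{lem:ident} below replaces that requirement by a version of the classical connectedness condition for two-way layouts; see \cite{JW} for the latter.

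The model is also a random coefficient regression. Least squares estimation of the means and variances of random coefficients goes back to Hildreth and Houck \cite{HH68}. Hermann and Holzmann \cite{HeHo} treat regressors with finite support. Botosaru and Powell \cite{BP} treat moments of any fixed order and show that oracle weighting attains Chamberlain's bound \cite{Ch87} for the conditional moment equations. They do not claim efficiency beyond those equations, and their coefficients are not assumed mutually independent. In network tomography, Chen, Cao and Bu \cite{CCB} use mutual independence through characteristic functions. They fit parametric mixtures to jointly observed path sums, and their identifiability conditions resemble our Assumption \ref{ass:zeros}. We know of no earlier result that gives the optimal variance in the present model with unrestricted laws.

Several of our tools are known. Efficient estimation under finitely many constraints is studied in \cite{KL,Hipp}. Tikhonov regularization for a continuum of moment conditions is due to Carrasco and Florens \cite{CF}. Newey \cite{Newey} showed that moment conditions yield efficiency when their tangent set equals that of the model; here this equality can fail. For score operators in indirect models see \cite{vdV,Trabs}. The minimax criterion is that of H\'ajek \cite{Hajek} and of Koshevnik and Levit \cite{KL}. Moving to a line in the complex plane to avoid zeros of a characteristic function is used for density deconvolution in \cite{BG}.

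\subsection{Outline}
Section \ref{sec:model} sets up the model and identifies the nodes that can be compared. Section \ref{sec:plugin} recalls the estimators of \cite{GM20}. Section \ref{sec:relations} introduces the convolution relations and the new estimator. The main theorems are in Section \ref{sec:asympt}, and the examples are in Section \ref{sec:examples}. Two analytic lemmas are proved in the appendices.

\section{The model}\label{sec:model}
The nodes $v=(i,j)$, $1\le i\le r_j$, form columns $j=1,\dots,c$. A source forms column $0$ and a sink forms column $c+1$. A Markov chain with transition matrices $Q$ moves from each column to the next. We discard the nodes it cannot reach and draw an edge for each transition of positive probability. Let $\cP$ be the set of paths from the source to the sink, and let $\pi_p>0$ be the probability of $p\in\cP$. We write $v\in p$ for the $c$ inner nodes of $p$. The graph and $Q$ stay fixed throughout.

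Fix an integer $k\ge1$. One takes $k=1$ for means and $k=2$ for variances.

\begin{ass}\label{ass:model}
The following holds throughout.
\begin{enumerate}
\item The contributions $S(v)$ are independent, and their laws $F_v$ have finite moments of order $2k$.
\item The path $P$ has law $\pi$ and is independent of $S$.
\item We observe $n$ independent copies $(P_l,Y_l)$ of $(P,Y)$, where $Y=\sum_{v\in P}S(v)$.
\end{enumerate}
\end{ass}

Let $\cM_k$ be the set of all such families $F=(F_v)$. We give it the metric $W(F,F')=\max_v W_{2k}(F_v,F'_v)$, where $W_{2k}$ is the Wasserstein distance. Convergence in $\cM_k$ means weak convergence together with convergence of the moments of order $2k$.

Given $P=p$, the law $G_p$ of $Y$ is the convolution of the $F_v$, $v\in p$. For a finite signed measure $\alpha$ put $\cF\alpha(t)=\int e^{\ii ty}\alpha(dy)$, and let $\varphi_p=\cF G_p$. We identify integrable functions with the measures they define. We estimate parameters of the form
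\begin{equation}\label{eq:target}
\theta(F)=\Psi(M),\qquad M=(M_{p,m})_{p\in\cP,\,1\le m\le k},\quad M_{p,m}=\int y^m\,G_p(dy),
\end{equation}
where $\Psi$ is a given $C^2$ function.

Let $X=(\mathbf 1\{v\in p\})_{p,v}$ be the incidence matrix. Its range $L\subset\R^{\cP}$ consists of the additive functions of the path, and we put $L_\CC=L+\ii L$. Let $B_j$ be the undirected bipartite graph formed by columns $j$ and $j+1$. The next lemma shows that \eqref{eq:target} includes every identifiable comparison of two nodes.

\begin{lemma}\label{lem:ident}
Let $u,v$ be nodes of column $j$. If they are connected both in $B_{j-1}$ and in $B_j$, then there is $w\in\R^\cP$, depending only on the graph, such that
\[
\E S(u)-\E S(v)=\sum_p w_p\,\E[Y\mid P=p],\qquad
\V S(u)-\V S(v)=\sum_p w_p\,\V[Y\mid P=p].
\]
Otherwise neither difference is identifiable.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Let $Xx=0$. By the Markov property, any beginning of a path up to a node $v'$ can be joined to any continuation from $v'$. Hence the sum $\alpha(v')$ of $x$ over the nodes preceding $v'$ does not depend on the path. Nodes with a common predecessor have the same value of $\alpha$. Nodes with a common successor have the same value of $\alpha+x$. The two connectedness conditions therefore give $x_u=x_v$. Thus $\mathbf 1_u-\mathbf 1_v=X^{T}w$ for some $w$. The formulas follow because means and variances add along paths.

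Suppose next that a component of $B_j$ contains $u$ but not $v$. Then $j<c$. Let $x$ equal $1$ on the nodes of this component in column $j$, $-1$ on its nodes in column $j+1$, and $0$ elsewhere. Then $Xx=0$ and $x_u\ne x_v$. The contributions $S(v')\sim\normal(x_{v'},2+x_{v'})$ give the same path laws as the contributions $S(v')\sim\normal(0,2)$. The case of $B_{j-1}$ is symmetric.
\end{proof}

\section{Plug-in estimators}\label{sec:plugin}
Let $\widehat\pi_p$ be the observed frequency of $p$. Let $\widehat M_{p,m}$ and $\widehat\varphi_p(t)$ be the averages of $Y_l^m$ and $e^{\ii tY_l}$ over the observations with $P_l=p$. We write $\Pn f=n^{-1}\sum_l f(P_l,Y_l)$. Estimators are set to zero if some path has not been observed. The probability of this event tends to zero and does not depend on $F$. For the same reason, it costs nothing to treat the set $\cP$ as known.

For unknown $Q$, the estimators of \cite{GM20} attached to a node can be written as
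\[
\widehat T=\sum_p \tilde\pi_p\widehat M_{p,1},\qquad
\widehat\Sigma=\sum_p\tilde\pi_p\widehat M_{p,2}-\widehat T^{\,2},
\]
where $\tilde\pi$ is the path law of a reference chain conditioned to visit that node. These estimators and their differences have the form $\Psi(\widehat M)$. So all parameters in the main theorem of \cite{GM20} are covered by \eqref{eq:target}.

Let $\cH_F$ be the Hilbert space of real functions $g(p,y)=g_p(y)$ with
\[
\int g_p\,dG_p=0\ \text{ for all }p,\qquad \|g\|^2=\sum_p\pi_p\int g_p^2\,dG_p<\infty .
\]
Define $\phi_F\in\cH_F$ by
\begin{equation}\label{eq:phi}
\phi_F(p,y)=\frac1{\pi_p}\sum_{m=1}^k\partial_{p,m}\Psi(M)\,(y^m-M_{p,m}).
\end{equation}
For $g\in\cH_F$ we then have
\begin{equation}\label{eq:pairing}
\langle\phi_F,g\rangle=\sum_{p,m}\partial_{p,m}\Psi(M)\int y^m g_p\,dG_p .
\end{equation}

The following expansion recovers the asymptotic normality proved in \cite{GM20}. With the normalization $\sqrt n$, the limiting variance is $\|\phi_F\|^2$.

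\begin{lemma}\label{lem:plugin}
Let $F_n\to F$ in $\cM_k$, and draw the sample of size $n$ under $F_n$. Then
\[
\Psi(\widehat M)-\theta(F_n)=\Pn\phi_{F_n}+O_P(n^{-1}).
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
Let $M$ refer to $F_n$. We have $\widehat\pi-\pi=O_P(n^{-1/2})$. Chebyshev's inequality, applied conditionally on the paths, gives $\widehat M-M=O_P(n^{-1/2})$. Now compare the Taylor expansion of $\Psi$ with the identity
\[
\Pn\phi_{F_n}=\sum_{p,m}\frac{\widehat\pi_p}{\pi_p}\,\partial_{p,m}\Psi(M)(\widehat M_{p,m}-M_{p,m}).\qedhere
\]
\end{proof}

\section{Convolution relations between paths}\label{sec:relations}
Since $X$ has integer entries, $L^\perp=\ker X^T$ has a basis $z^1,\dots,z^d$ of integer vectors. Fix one. For a basis vector $z$ with positive and negative parts $z^+$ and $z^-$, put
\[
R_z(x)=\prod_p x_p^{z_p^+}-\prod_p x_p^{z_p^-},\qquad x\in\CC^\cP,
\]
and let $R=(R_{z^1},\dots,R_{z^d})$. As $X^Tz^+=X^Tz^-$, we have
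\begin{equation}\label{eq:toric}
R\Big(\big(\textstyle\prod_{v\in p}x_v\big)_{p\in\cP}\Big)=0\qquad\text{for all complex numbers }x_v .
\end{equation}
In particular $R(\varphi(t))=0$ for all $t$, which generalizes \eqref{eq:twobytwo}. For $g\in\cH_F$ we write $\dot\varphi_p=\cF(g_pG_p)$.

\begin{defn}
Let
\[
\cT_F=\Big\{g\in\cH_F:\ \sum_p\partial_pR(\varphi(t))\,\dot\varphi_p(t)=0\text{ for all }t\in\R\Big\}.
\]
Let $\phi_F^*$ be the orthogonal projection of $\phi_F$ on this closed subspace, and put $V(F)=\|\phi_F^*\|^2$.
\end{defn}

We compare $\cT_F$ with the directions obtained by perturbing the contributions. Let $h=(h_v)$, where each $h_v\in L^2(F_v)$ is centered. Set
\[
(A_Fh)(p,y)=\E\Big[\sum_{v\in p}h_v(S(v))\ \Big|\ P=p,\,Y=y\Big].
\]
The operator $A_F$ is bounded. The measure $(A_Fh)_pG_p$ is the sum, over $v\in p$, of the convolution of $h_vF_v$ with the laws of the other nodes of $p$. Let $V_0(F)$ be the squared norm of the projection of $\phi_F$ on the closure of the range of $A_F$. This is the usual information bound.

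Finally, let $\Omega_F=\{t:\varphi_p(t)\neq0\text{ for all }p\}$, which is a neighborhood of $0$. For $m\ge1$ let
\[
a_{m,p}(y)=\ii^{-m}\frac{\partial^m}{\partial t^m}\,\frac{e^{\ii ty}}{\varphi_p(t)}\Big|_{t=0}.
\]
This polynomial is the influence function of the $m$th cumulant of $G_p$. It depends only on the first $m$ moments of $G_p$.

\begin{lemma}\label{lem:tangent}
\begin{enumerate}[(a)]
\item If $g\in\cT_F$, then $(\dot\varphi_p(t)/\varphi_p(t))_p\in L_\CC$ for all $t\in\Omega_F$. The converse holds if $\Omega_F$ is dense.
\item The range of $A_F$ lies in $\cT_F$. Hence $V_0(F)\le V(F)\le\|\phi_F\|^2$.
\item If $F\in\cM_m$ and $z\in L^\perp$, then $(p,y)\mapsto z_pa_{m,p}(y)/\pi_p$ is orthogonal to $\cT_F$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
For $t\in\Omega_F$, the two monomials of $R_z$ take the same nonzero value at $\varphi(t)$. The derivative $\partial_pR_z(\varphi(t))$ is this value times $z_p/\varphi_p(t)$. This proves (a), where the converse also uses continuity in $t$. For (b), insert $x_v=\cF((1+sh_v)F_v)(t)$ in \eqref{eq:toric} and differentiate at $s=0$. For (c), let $g\in\cT_F$ and differentiate the identity $\sum_pz_p\dot\varphi_p/\varphi_p=0$ at the origin $m$ times. This is allowed because $\int|y|^m|g_p|\,dG_p<\infty$.
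\end{proof}

We turn to the estimator. Let $\mu$ be the standard Gaussian law. Regard $\HH=L^2(\mu;\CC^d)$ as a real Hilbert space, with the real part of the usual inner product. Define $\nu_F(p,y)\in\HH$ by
\begin{equation}\label{eq:nu}
\nu_F(p,y)(t)=\frac1{\pi_p}\,\partial_pR(\varphi(t))\,\big(e^{\ii ty}-\varphi_p(t)\big).
\end{equation}
This function is bounded uniformly in $F,p,y$ and $t$.

\begin{defn}
Let $\widehat\phi$ and $\widehat\nu$ be given by \eqref{eq:phi} and \eqref{eq:nu} with $\widehat\pi,\widehat M,\widehat\varphi$ in place of $\pi,M,\varphi$. With $\lambda_n=n^{-1/4}$, let
\[
\widehat\beta=\operatorname*{arg\,min}_{\beta\in\HH}\Big\{\Pn\big(\widehat\phi-\langle\beta,\widehat\nu\rangle_\HH\big)^2+\lambda_n\|\beta\|_\HH^2\Big\}.
\]
The estimator and its estimated variance are
\[
\widehat\theta_n=\Psi(\widehat M)-\big\langle\widehat\beta,R(\widehat\varphi)\big\rangle_\HH,\qquad
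\widehat V_n=\Pn\big(\widehat\phi-\langle\widehat\beta,\widehat\nu\rangle_\HH\big)^2 .
\]
\end{defn}

The minimizer lies in the span of the $\widehat\nu(P_l,Y_l)$, so it is found from a linear system of size $n$. The construction never divides by a characteristic function. If $d=0$, there is no correction term.

Define $D_F:\HH\to\cH_F$ by $D_F\beta=\langle\beta,\nu_F\rangle_\HH$.

\begin{lemma}\label{lem:usc}
The range of $D_F$ is a dense subspace of $\cT_F^\perp$, so that
\[
V(F)=\inf_{\beta\in\HH}\|\phi_F-D_F\beta\|^2 .
\]
For fixed $\beta$, the map $F\mapsto\|\phi_F-D_F\beta\|^2$ is continuous on $\cM_k$. In particular $V$ is upper semicontinuous.
\end{lemma}

\begin{proof}[\textbf{Proof}]
The adjoint of $D_F$ sends $g$ to the continuous function $\sum_p\partial_pR(\varphi)\dot\varphi_p$. Since $\mu$ has full support, its kernel is $\cT_F$. This proves the first claim.

Let $F_n\to F$. The characteristic functions converge pointwise. By dominated convergence, $D_{F_n}\beta$ converges uniformly in $(p,y)$ to the bounded continuous function $D_F\beta$. On each path, $\phi_{F_n}$ is a polynomial of degree at most $k$ whose coefficients converge. The path laws converge in $W_{2k}$, so the norms converge.
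\end{proof}

\section{Asymptotic distribution and optimality of the estimators}\label{sec:asympt}
A \emph{loss} is a bounded, continuous, even function $\ell\ge0$ that is nondecreasing on $[0,\infty)$, such as a truncated square. The local risk of an estimator $T_n$ is
\[
\mathcal R_n(T_n;F,\eps)=\sup_{F'\in\cM_k:\ W(F',F)<\eps}\E_{F'}\,\ell\big(\sqrt n\,(T_n-\theta(F'))\big).
\]
Below, $Z$ is a standard Gaussian variable.

\subsection{Unknown $Q$: the central limit theorem}

\begin{thm}\label{thm:clt}
For every $F\in\cM_k$ we have $\widehat\theta_n-\theta(F)=\Pn\phi_F^*+o_P(n^{-1/2})$, and
\[
\sqrt n\,\big(\widehat\theta_n-\theta(F)\big)\xrightarrow[n\to\infty]{distr.}\normal(0,V(F)),\qquad
\widehat V_n\xrightarrow[n\to\infty]{prob.}V(F).
\]
Moreover, for every loss,
\begin{equation}\label{eq:upper}
\lim_{\eps\downarrow0}\ \limsup_{n\to\infty}\ \mathcal R_n(\widehat\theta_n;F,\eps)\le\E\,\ell\big(\sqrt{V(F)}\,Z\big).
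\end{equation}
\end{thm}

\begin{proof}[\textbf{Proof}]
Let $F_n\to F$ at any speed, and draw the sample of size $n$ under $F_n$. The symbols $\varphi,\phi,\nu,D$ refer to $F_n$. We may work on the event that $\widehat\pi_p\ge\pi_p/2$ for all $p$.

\emph{Step 1: linearization.} Conditionally on the paths, $\widehat\varphi_p(t)$ is an average of bounded independent variables with mean $\varphi_p(t)$. The fourth moment bound for such averages gives $\int|\widehat\varphi-\varphi|^4d\mu=O_P(n^{-2})$. The derivatives of $R$ are bounded on the closed unit polydisc. We also have $R(\varphi)=0$ and
\[
\Pn\nu=\sum_p\frac{\widehat\pi_p}{\pi_p}\,\partial_pR(\varphi)(\widehat\varphi_p-\varphi_p).
\]
Taylor's formula therefore yields
\begin{equation}\label{eq:Rlin}
\|R(\widehat\varphi)-\Pn\nu\|_\HH=O_P(n^{-1}),\qquad \|R(\widehat\varphi)\|_\HH=O_P(n^{-1/2}).
\end{equation}
In the same way, and since $\Psi$ is $C^2$,
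\begin{equation}\label{eq:hats}
\sup_{p,y}\|\widehat\nu(p,y)-\nu(p,y)\|_\HH+\sup_{p,y}\frac{|\widehat\phi(p,y)-\phi(p,y)|}{1+|y|^k}=O_P(n^{-1/2}).
\end{equation}

\emph{Step 2: the regression coefficient.} Put $C=\E[\nu\otimes\nu]$ and $b=\E[\phi\nu]$. Put also $\widehat C=\Pn[\widehat\nu\otimes\widehat\nu]$ and $\widehat b=\Pn[\widehat\phi\,\widehat\nu]$. Recall that $\nu$ and $\E\phi^2$ are bounded. Chebyshev's inequality in a Hilbert space and \eqref{eq:hats} give
\[
\|\widehat C-C\|_{\mathrm{HS}}+\|\widehat b-b\|_\HH=O_P(n^{-1/2}),
\]
where the first norm is the Hilbert--Schmidt norm. The vector $\beta_n=(C+\lambda_n)^{-1}b$ minimizes $\|\phi-D\beta\|^2+\lambda_n\|\beta\|_\HH^2$. Comparison with $\beta=0$ shows that $\|\beta_n\|_\HH=O(n^{1/8})$. Since $\widehat\beta=(\widehat C+\lambda_n)^{-1}\widehat b$, we have
\[
\widehat\beta-\beta_n=(\widehat C+\lambda_n)^{-1}\big(\widehat b-b-(\widehat C-C)\beta_n\big).
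\]
The operator $\widehat C$ is nonnegative, so
\begin{equation}\label{eq:beta}
\|\widehat\beta-\beta_n\|_\HH=O_P(n^{1/4}\,n^{-1/2}\,n^{1/8})=O_P(n^{-1/8}).
\end{equation}
Let $\psi_n=\phi-D\beta_n$. Lemma \ref{lem:plugin}, \eqref{eq:Rlin} and \eqref{eq:beta} combine to
\begin{equation}\label{eq:expansion}
\widehat\theta_n-\theta(F_n)=\Pn\psi_n+O_P(n^{-5/8}).
\end{equation}
For each fixed $\beta$ we have $\|\psi_n\|^2\le\|\phi-D\beta\|^2+\lambda_n\|\beta\|_\HH^2$. Lemma \ref{lem:usc} thus implies
\begin{equation}\label{eq:limsup}
\limsup_n\|\psi_n\|^2\le V(F).
\end{equation}

\emph{Step 3: a fixed law.} Take $F_n=F$. The projection of $\psi_n$ on $\cT_F$ is $\phi_F^*$. Hence $\|\psi_n-\phi_F^*\|^2=\|\psi_n\|^2-V(F)$, which tends to zero by \eqref{eq:limsup}. Now \eqref{eq:expansion} gives the asserted expansion and the central limit theorem. By \eqref{eq:hats}, \eqref{eq:beta} and Markov's inequality, the residual $\widehat\phi-\langle\widehat\beta,\widehat\nu\rangle_\HH$ differs from $\phi_F^*$ by $o_P(1)$ in $L^2(\Pn)$. The law of large numbers then gives $\widehat V_n\to V(F)$.

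\emph{Step 4: the local risk.} By a diagonal choice, there are $F_n\to F$ and a subsequence along which the risk at $F_n$ tends to the left side of \eqref{eq:upper}. By \eqref{eq:limsup} we may assume that $\|\psi_n\|^2\to\sigma^2\le V(F)$ along it. The variables $\phi_{F_n}^2$ are uniformly integrable under $F_n$, and $\sup|D\beta_n|=O(n^{1/8})$. For $\eta>0$ and large $n$ it follows that
\[
\E\big[\psi_n^2;\,|\psi_n|>\eta\sqrt n\big]\le4\,\E\big[\phi^2;\,|\phi|>\eta\sqrt n/2\big]\longrightarrow0 .
\]
By Lindeberg's theorem and \eqref{eq:expansion}, the risk tends to $\E\ell(\sigma Z)\le\E\ell(\sqrt{V(F)}Z)$.
\end{proof}

\begin{remark}
If $V(F)>0$, the theorem gives the usual Wald intervals and tests. The expansion also gives joint normality for any finite set of comparisons.
\end{remark}

We next compare $\widehat\theta_n$ with existing methods. Let $m\ge k$ and $F\in\cM_m$, and let $M^{(m)}(F)$ collect the first $m$ moments of all paths. A \emph{moment estimator} at $F$ has the form $\widetilde\Psi(\widehat M^{(m)},\widehat\pi)$. Here $\widetilde\Psi$ is $C^1$ near $(M^{(m)}(F),\pi)$, and $\widetilde\Psi(M^{(m)}(F'),\pi)=\theta(F')$ for all $F'$ near $F$ in $\cM_m$. This class contains the estimators of \cite{GM20}, for known and for unknown $Q$. It also contains least squares and minimum distance fits of the additive model to the path cumulants, with nonsingular oracle weights or with weights estimated smoothly from moments.

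\begin{thm}\label{thm:moments}
The influence function of a moment estimator has the form
\begin{equation}\label{eq:momentIF}
\phi_F(p,y)+\frac1{\pi_p}\sum_{l=1}^m z^{(l)}_p\,a_{l,p}(y)+e(p),\qquad z^{(l)}\in L^\perp ,
\end{equation}
where $e$ depends only on the path. Its limiting variance is at least $V(F)$.
\end{thm}

\begin{proof}[\textbf{Proof}]
Write $\widetilde\Psi(\cdot,\pi)-\Psi$ as a function $\Delta$ of the first $m$ cumulants of the paths. In the model these cumulants lie in $L^m$. Consider a family $F'$ near $F$ whose laws have positive densities. Multiplying $F'_v$ by $1+h_v$, with $h_v$ small, bounded and centered, moves its first $m$ moments over an open set. So $\Delta$ vanishes on a neighborhood in $L^m$ of the cumulants of $F'$, and its gradient there is orthogonal to $L^m$. Such families accumulate at $F$, as one sees by adding a small Gaussian noise. Hence the gradient at $F$ is orthogonal to $L^m$ too, and the delta method gives \eqref{eq:momentIF}.

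The term $e$ is orthogonal to $\cH_F$. By Lemma \ref{lem:tangent}(c), the projection of \eqref{eq:momentIF} on $\cT_F$ is $\phi_F^*$. This proves the inequality.
\end{proof}

The proof also shows that $\phi_F^*$ does not depend on the function $\Psi$ chosen to represent $\theta$.

\subsection{Known $Q$: the matching lower bound}

\begin{ass}\label{ass:zeros}
At least one of the following conditions holds.
\begin{enumerate}[(a)]
\item The characteristic functions of the $F_v$ have no real zeros.
\item There is a real $a\neq0$ such that $\E e^{2aS(v)}<\infty$ for all $v$.
\end{enumerate}
\end{ass}

Condition (a) holds for infinitely divisible laws. Condition (b) holds whenever the contributions are bounded from below, whatever their upper tails.

Our aim is to find families near $F$ at which $V_0$ is almost $V(F)$. For $g\in\cH_F$ put $I_F(g)=2\langle\phi_F,g\rangle-\|g\|^2$. Then
\[
V(F)=\max_{g\in\cT_F}I_F(g)=I_F(\phi_F^*),\qquad V_0(F)=\sup_hI_F(A_Fh).
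\]

\begin{lemma}\label{lem:noise}
Fix $F\in\cM_k$ and $g\in\cH_F$. Let $F'\in\cM_k$ have path laws $G'_p=G_p*N$ for some law $N$. Then $g'_pG'_p=(g_pG_p)*N$ defines an element $g'\in\cH_{F'}$, and
\[
I_{F'}(g')\ge I_F(g)-o(1)\qquad\text{as }\int x^{2k}\,dN\to0 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof}]
By Lemma \ref{lem:density}, $g'$ exists and $\|g'\|\le\|g\|$. The first $k$ moments of $G_p*N$ and of $(g_pG_p)*N$ tend to those of $G_p$ and of $g_pG_p$. By \eqref{eq:pairing}, $\langle\phi_{F'},g'\rangle\to\langle\phi_F,g\rangle$.
\end{proof}

The next lemma is the central step.

\begin{lemma}\label{lem:zerofree}
Let $F\in\cM_k$ satisfy Assumption \ref{ass:zeros}(a), and let $\eps>0$. There is a law $N$ with $\int x^{2k}dN<\eps$ such that the family $F'_v=F_v*N$ satisfies $V_0(F')>V(F)-\eps$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Put $g=\phi_F^*$. We write $\alpha\prec\Lambda$ when the signed measure $\alpha$ has a square integrable density with respect to the measure $\Lambda$. The rules for this relation are in Lemma \ref{lem:density}.

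\emph{Step 1: deconvolution.} Let $K$ be a probability density in the Schwartz class such that $\cF K$ has compact support. For instance, normalize $|f|^2$ with $\cF f\in C_c^\infty$. By rescaling, the moment of order $2k$ of $K$ can be made as small as we wish. Lemma \ref{lem:wiener} provides real functions $\rho_p$ with
\[
\cF\rho_p=\cF K/\varphi_p,\qquad \int(1+|x|)^{2k}|\rho_p(x)|\,dx<\infty .
\]
Let $X^+$ be the Moore--Penrose inverse of $X$, and define
\begin{equation}\label{eq:xi}
\xi_v=\sum_pX^+_{vp}\;\rho_p*(g_pG_p).
\end{equation}
Each $\xi_v$ has total mass zero. The matrix $XX^+$ is the identity on $L_\CC$. By Lemma \ref{lem:tangent}(a), $\sum_{v\in p}\cF\xi_v=\cF K\cdot\dot\varphi_p/\varphi_p$. In other words,
\begin{equation}\label{eq:solved}
G_p*\sum_{v\in p}\xi_v=(g_pG_p)*K,\qquad p\in\cP .
\end{equation}

\emph{Step 2: a dominating measure.} Let $\Lambda=\sum_pG_p*|\rho_p|$. It has a finite moment of order $2k$, and $\xi_v\prec\Lambda$ for all $v$. Put $\omega(x)=(1+|x|)^{-2k-2}$. From $\omega(x-y)\ge\omega(x)\omega(y)$ we get $\omega\le C_1\,\omega*K$. Choose a Schwartz function $\chi$ with $\cF\chi=1$ on the support of $\cF K$. Then $\rho_p=\rho_p*\chi$ and $|\chi|\le C_2\,\omega$, so that $|\rho_p|\le C_1C_2\,|\rho_p|*\omega*K$. Let $\Gamma$ be the probability measure proportional to $\Lambda*\omega$. It has a finite moment of order $2k$, and
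\begin{equation}\label{eq:dom}
\Lambda\le C_3\,\Gamma*K .
\end{equation}
The constants may depend on $K$. Their size plays no role.

\emph{Step 3: the noise.} For $0<\gamma<1$ let
\[
J=(1-\gamma)\sum_{m\ge0}\gamma^m\,\Gamma^{*m},\qquad N=K*J .
\]
By Minkowski's inequality,
\[
\int x^{2k}dJ\le\sum_{m\ge1}\gamma^mm^{2k}\int x^{2k}d\Gamma\longrightarrow0\qquad(\gamma\to0).
\]
Choosing first $K$ and then $\gamma$, we make $\int x^{2k}dN$ arbitrarily small.

The law $J$ absorbs a factor $\Gamma$, in the sense that $\Gamma*J\le J/\gamma$. So \eqref{eq:dom} gives $\Lambda*J\le(C_3/\gamma)N$. Since $\xi_v*J\prec\Lambda*J$, we obtain $\xi_v*J\prec N$, and then $F_v*\xi_v*J\prec F'_v$. Let $h_v\in L^2(F'_v)$ be the density of $F_v*\xi_v*J$. It is centered. By \eqref{eq:solved},
\[
(A_{F'}h)_p\,G'_p=\sum_{v\in p}G_p*\xi_v*J*N^{*(c-1)}=(g_pG_p)*N^{*c},
\]
while $G'_p=G_p*N^{*c}$. Lemma \ref{lem:noise}, applied with $N^{*c}$, yields $V_0(F')\ge I_{F'}(A_{F'}h)\ge V(F)-o(1)$.
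\end{proof}

An arbitrary small perturbation that removes the real zeros might lower $V$, which is only known to be upper semicontinuous. We use exponential tilting, because it commutes with convolution.

\begin{lemma}\label{lem:approx}
Let $F\in\cM_k$ satisfy Assumption \ref{ass:zeros}. There are families $F^{(j)}\to F$ in $\cM_k$ such that both $V_0(F^{(j)})$ and $V(F^{(j)})$ tend to $V(F)$. If the $F_v$ have densities, the $F_v^{(j)}$ can be chosen with densities that converge to them in $L^1$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Since $V_0\le V$ and $V$ is upper semicontinuous, it suffices to achieve $\liminf_j V_0(F^{(j)})\ge V(F)$. Under (a) this is Lemma \ref{lem:zerofree}. Assume (b). Replacing $S$ by $-S$ if necessary, we take $a>0$. We shall find families that satisfy (a), are arbitrarily close to $F$, and have $V\ge V(F)-o(1)$. Lemma \ref{lem:zerofree} then applies to them.

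Let $g=\phi_F^*$. For $0<\eta<\min(1,1/a)$, let $N$ have the density
\[
\frac{1-\eta}{2\eta}\,e^{-|x|/\eta}+\frac{\eta a}{2}\,e^{-a|x|}.
\]
Convolve the laws of the first column with $N$, and call the new family $F'$. Let $g'$ be as in Lemma \ref{lem:noise}. As $\eta\to0$ we have $F'\to F$ and $I_{F'}(g')\ge V(F)-o(1)$.

Now fix $\eta$. The density of $N$ lies between two positive multiples of $e^{-a|x|}$. For $y\ge0$, the density of $G'_p$ is therefore at least a positive multiple of $e^{-ay}$. The density of $(g_pG_p)*N$ is in absolute value at most a multiple of $e^{-ay}\int e^{ax}|g_p|\,dG_p$. This integral is finite by the Cauchy--Schwarz inequality. Hence $g'_p$ is bounded on $[0,\infty)$.

It follows that
\[
\Phi_p(\zeta)=\int e^{\zeta y}\,dG'_p,\qquad\dot\Phi_p(\zeta)=\int e^{\zeta y}g'_p\,dG'_p
\]
are continuous on the strip $0\le\operatorname{Re}\zeta\le a/2$ and holomorphic inside it. For small real $t$ we have $\dot\Phi_p(\ii t)/\Phi_p(\ii t)=\dot\varphi_p(t)/\varphi_p(t)$. Let $z\in L^\perp$. By Lemma \ref{lem:tangent}(a), the function $\sum_pz_p\dot\Phi_p\prod_{q\ne p}\Phi_q$ vanishes on a segment of the imaginary axis. By Schwarz reflection and the identity theorem it vanishes on the whole strip. Thus $(\dot\Phi_p/\Phi_p)_p\in L_\CC$ wherever no $\Phi_p$ vanishes.

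The $\Phi_p$ have at most countably many zeros in the open strip. Let $s\in(0,a/4)$ differ from their real parts. Let $F^s_v$ be the law proportional to $e^{sx}F'_v(dx)$. The path laws of $F^s$ are proportional to $e^{sy}G'_p(dy)$. Their characteristic functions $\Phi_p(s+\ii t)/\Phi_p(s)$ have no real zeros, so $F^s$ satisfies (a). Put
\[
g^s_p=g'_p-\dot\Phi_p(s)/\Phi_p(s).
\]
Since $g'_p$ is bounded on $[0,\infty)$, we have $g^s\in\cH_{F^s}$. The ratios of Lemma \ref{lem:tangent}(a) for $g^s$ are
\[
\frac{\dot\Phi_p(s+\ii t)}{\Phi_p(s+\ii t)}-\frac{\dot\Phi_p(s)}{\Phi_p(s)} .
\]
They form a vector of $L_\CC$, so $g^s\in\cT_{F^s}$. As $s\downarrow0$ through admissible values, dominated convergence gives $F^s\to F'$ in $\cM_k$ and
\[
V(F^s)\ge I_{F^s}(g^s)\longrightarrow I_{F'}(g').
\]
This gives the required families.

We have used only small tilts and convolutions with laws close to the point mass at $0$. Both change a given density by little in $L^1$, which proves the last assertion.
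\end{proof}

\begin{thm}\label{thm:lower}
Let $F\in\cM_k$ satisfy Assumption \ref{ass:zeros}. For every loss, every $\eps>0$ and every sequence of estimators $T_n$, possibly depending on $Q$, $F$ and $\eps$,
\[
\liminf_{n\to\infty}\ \mathcal R_n(T_n;F,\eps)\ge\E\,\ell\big(\sqrt{V(F)}\,Z\big).
\]
Consequently \eqref{eq:upper} is an equality, and $\widehat\theta_n$ is locally asymptotically minimax at $F$.
\end{thm}

\begin{proof}[\textbf{Proof}]
We use the local asymptotic minimax theorem \cite[Theorem 8.11]{vdV} in the following form. Let a model with a real parameter $s$ be differentiable in quadratic mean at $0$, with Fisher information $\mathcal I>0$. Let $\vartheta(s)$ be differentiable at $0$. Then for all estimators $T_n$ and all $\delta>0$,
\[
\liminf_n\ \sup_{|s|<\delta}\E_s\,\ell\big(\sqrt n(T_n-\vartheta(s))\big)\ge\E\,\ell\big(\vartheta'(0)\,\mathcal I^{-1/2}Z\big).
\]

Take $F'$ with $W(F',F)<\eps$, and a bounded centered $h$ with $A_{F'}h\ne0$. For small $|s|$, the family $((1+sh_v)F'_v)_v$ is within distance $\eps$ of $F$. The density of one observation, relative to its law at $s=0$, is
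\[
\E_{F'}\Big[\prod_{v\in P}\big(1+sh_v(S(v))\big)\ \Big|\ P,Y\Big]=1+sA_{F'}h+O(s^2),
\]
with a uniform remainder. So this model is differentiable in quadratic mean, and $\mathcal I=\|A_{F'}h\|^2$. By \eqref{eq:pairing}, the derivative of the target is $\langle\phi_{F'},A_{F'}h\rangle$.

Bounded $h$ are dense, so the supremum of $\langle\phi_{F'},A_{F'}h\rangle^2/\|A_{F'}h\|^2$ over them is $V_0(F')$. We obtain
\[
\liminf_n\mathcal R_n(T_n;F,\eps)\ge\E\,\ell\big(\sqrt{V_0(F')}\,Z\big),
\]
an inequality that is trivial if $V_0(F')=0$. Finally, let $F'$ run through the sequence of Lemma \ref{lem:approx}.
\end{proof}

\begin{remark}
Under Assumption \ref{ass:zeros}, the theorem shows that $V(F)$ does not depend on the chosen basis of $L^\perp$. Without that assumption Theorems \ref{thm:clt} and \ref{thm:moments} still hold, but we do not claim that $V(F)$ is the minimax variance.
\end{remark}

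\subsection{Efficiency at a fixed law}
If $V_0(F)=V(F)$, then $\phi_F^*$ lies in the closure of the range of $A_F$ and is the efficient influence function. By Theorem \ref{thm:clt} and \cite[Lemma 25.23]{vdV}, $\widehat\theta_n$ is then regular and efficient in the sense of the convolution theorem. We show that this situation is common. Let $\mathcal D_k$ be the complete metric space of families of probability densities in $\cM_k$, with distance $\sum_v\int(1+x^{2k})|f_v-f'_v|\,dx$.

\begin{thm}\label{thm:pointwise}
We have $V_0(F)=V(F)$ in each of the following cases.
\begin{enumerate}[(a)]
\item $F$ belongs to a certain dense $G_\delta$ subset of $\mathcal D_k$.
\item Assumption \ref{ass:zeros}(a) holds and, for some $a>k+\frac12$, every $F_v$ has a density lying between two positive multiples of $(1+|x|)^{-2a}$.
\item All $F_v$ are nondegenerate Gaussian laws, and $k\le2$.
\item All transitions are possible, each $F_v$ has support $\{0,1,\dots,d_v\}$, and in each column the generating polynomials of the $F_v$ have no common complex root.
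\end{enumerate}
In case (c), $V(F)$ is the Cram\'er--Rao bound of the Gaussian model. In case (d), it is the Cram\'er--Rao bound of the model with known supports.
\end{thm}

\begin{proof}[\textbf{Proof}]
(a) Fix bounded Borel functions $h_v$, and let $h^F$ be their version centered under $F$. Let $u_p$ and $w_p$ be the Lebesgue densities of $(A_Fh^F)_pG_p$ and of $G_p$. They depend continuously on $F\in\mathcal D_k$ in the weighted $L^1$ norm, and $|u_p|\le Cw_p$ with $C$ independent of $F$. The function $u^2/w$, extended by $0$ at the origin, is Lipschitz on the cone $|u|\le Cw$. Hence $F\mapsto I_F(A_Fh^F)$ is continuous. As the supremum of these functions, $V_0$ is lower semicontinuous on $\mathcal D_k$.

By Lemma \ref{lem:usc}, the sets $\{V-V_0<1/m\}$ are therefore open. Convergence in both $L^1$ and $\cM_k$ implies convergence in $\mathcal D_k$. So by Lemma \ref{lem:approx}, the closure of each of these sets contains every family with compact supports. They are thus dense, and Baire's theorem gives (a).

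(b) Let $E$ be the space of functions $u$ with $(1+|x|)^au\in L^2(\R)$. The two-sided bound on the densities is preserved by convolution. Hence the norms of $g_p$ in $L^2(G_p)$ and of $g_pG_p$ in $E$ are equivalent, and the same holds for $F_v$. Since $a>1$, the laws $F_v$ and $G_p$ have finite moments of order $a$. Convolution with a signed measure that has a finite absolute moment of order $a$ is bounded on $E$, by Minkowski's inequality.

Let $g\in\cT_F$, and define $\xi_v$ by \eqref{eq:xi}, using Lemma \ref{lem:wiener} with exponent $a$. Then $F_v*\xi_v\in E$, so $F_v*\xi_v=h_vF_v$ with $h_v\in L^2(F_v)$ centered. By \eqref{eq:solved}, $(A_Fh)_pG_p=(g_pG_p)*K$. As $K$ is rescaled towards the point mass at $0$, this converges to $g_pG_p$ in $E$. So the range of $A_F$ is dense in $\cT_F$.

(c) The elements of $\cH_F$ that are polynomials of degree at most two on each path form a space of dimension $2|\cP|$. It contains $\phi_F$. With $\sigma_p^2$ the variance of $G_p$, the scores of the Gaussian model are
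\[
\frac{x_p\,a_{1,p}(y)}{\sigma_p^2}+\frac{x'_p\,a_{2,p}(y)}{2\sigma_p^4},\qquad x,x'\in L .
\]
They equal $A_Fh$ for quadratic $h$, and they form a subspace of dimension $2\dim L$. Lemma \ref{lem:tangent}(c) with $m=1,2$ supplies a subspace of dimension $2\dim L^\perp$ orthogonal to $\cT_F$. The dimensions add up to $2|\cP|$. Hence $\phi_F^*$ is the projection of $\phi_F$ on the Gaussian scores, and its squared norm is the Cram\'er--Rao bound.

(d) Let $f_v$ be the generating polynomial of $F_v$. For $g\in\cT_F$ put
\[
u_p(x)=\frac{\int x^yg_p(y)\,G_p(dy)}{\prod_{v\in p}f_v(x)} .
\]
These rational functions are finite at infinity. By Lemma \ref{lem:tangent}(a), $u(x)\in L_\CC$ on an arc of the unit circle, and hence identically.

Fix $x_0\in\CC$. Choose a path $q$ on which no $f_v$ vanishes at $x_0$. Let $q^v$ be the path obtained by putting $v$ in place of the node of $q$ in the same column. Additivity gives
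\[
u_p=\sum_{v\in p}u_{q^v}-(c-1)u_q .
\]
The function $u_q$ has no pole at $x_0$. The order of the pole of $u_{q^v}$ at $x_0$ is at most that of $1/f_v$. Sum the principal parts over all $x_0$, and add the constant $u(\infty)\in L$. This yields $u_p=\sum_{v\in p}e_v/f_v$, with polynomials $e_v$ of degree at most $d_v$.

We may take real parts of the coefficients. Since $u_p(1)=0$, we may also replace $e_v$ by $e_v-e_v(1)f_v$. Then $e_v$ is the generating polynomial of $h_vF_v$ for a centered $h_v$, and $g=A_Fh$. So $\cT_F$ is the range of $A_F$, which is the score space of the model with known supports.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{ex}[Binary and Student errors]\normalfont
Suppose that all transitions are possible and that the $S(v)$ are Bernoulli variables with parameters in $(0,1)$. Theorem \ref{thm:pointwise}(d) applies as soon as each column contains two different parameters. Theorem \ref{thm:pointwise}(b) covers Student laws with arbitrary locations and scales and a common number of degrees of freedom greater than $2k$. These are shifted Gaussian scale mixtures, so their characteristic functions have no zeros.
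\end{ex}

\begin{ex}[A long production line]\normalfont
Let each column have two nodes with $\normal(0,1)$ contributions. The chain starts uniformly and keeps its row with probability $3/4$. We estimate the difference of the means in a column $1<j<c$.

The estimator of \cite{GM20} gives weight $\pm2^{-(c-1)}$ to each path mean. Its limiting variance is
\[
c\,4^{-(c-1)}\sum_p\pi_p^{-1}=4c\,(4/3)^{c-1}.
\]
Code the rows by $\pm1$. Their covariance matrix is $\Sigma=(2^{-|i-i'|})_{i,i'}$, and Theorem \ref{thm:pointwise}(c) gives $V=4c\,(\Sigma^{-1})_{jj}=20c/3$. The ratio grows exponentially in $c$. These are limits for fixed $c$, and both estimators need every path to be observed.
\end{ex}

In the last example least squares also attains $V$. In the next one no moment estimator comes close.

\begin{ex}[Moments of all orders are not enough]\label{ex:gain}\normalfont
Take two columns of two nodes, with uniform transitions. In the first column both contributions are uniform on $[0,1]$. For the second column we use a classical construction of distinct laws with equal moments; compare \cite{Leipnik}. Put $w_m=2^{-m(m-1)/2}/\prod_{l=1}^m(1-2^{-l})$. Euler's identity
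\[
\sum_{m\ge0}w_m(-x)^m=\prod_{l\ge0}(1-2^{-l}x)
\]
shows that $\sum_m(-1)^mw_m(2^m)^l=0$ for all integers $l\ge0$. Fix an integer $\tau\ge1$. Let $H_1$ and $H_2$ put masses proportional to $w_m$ at the points $\tau2^m$, with $m$ even for $H_1$ and $m$ odd for $H_2$. They have the same finite moments of every order. Let $S(j,2)$ have law $H_j$.

We estimate the difference of the means ($k=1$) or of the variances ($k=2$) in the first column. Let $\epsilon_p=\pm1$ according to the first node of $p$. For the plug-in estimator of Lemma \ref{lem:ident} with weights $\epsilon_p/2$,
\[
\phi_F(p,y)=2\epsilon_p\big((y-\E Y)^k-\E(Y-\E Y)^k\big).
\]
All four paths have the same moments, and $\epsilon\in L$. So the additional terms in \eqref{eq:momentIF} are orthogonal to $\phi_F$. Every moment estimator, of any order, thus has limiting variance at least
\[
\|\phi_F\|^2=4\,\V\big[(Y-\E Y)^k\big]\asymp\tau^{2k}.
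\]

We now compute $V$. Let $g\in\cT_F$ and put $\Delta_j=g_{1j}G_{1j}-g_{2j}G_{2j}$. Cancel the characteristic function of the uniform law, whose zeros are isolated, from the linearized form of \eqref{eq:twobytwo}. This gives $\Delta_1*H_2=\Delta_2*H_1$. The sum of an atom $x_1$ of $H_1$ and an atom $x_2$ of $H_2$ is an integer that determines both atoms. For Borel sets $B\subset[0,1)$ we therefore have
\[
\Delta_1(x_1+B)\,H_2(\{x_2\})=\Delta_2(x_2+B)\,H_1(\{x_1\}).
\]
Hence $\Delta_j=\alpha*H_j$ for a single signed measure $\alpha$ on $[0,1)$ of mass zero. Let $\{y\}$ be the fractional part of $y$, let $U$ be uniform on $[0,1]$, and put
\[
\psi(p,y)=2\epsilon_p\big((\{y\}-\tfrac12)^k-\E(U-\tfrac12)^k\big).
\]
Then $\langle\phi_F,g\rangle=\int(u-\frac12)^k\alpha(du)=\langle\psi,g\rangle$. Since $\{Y\}$ is the contribution of the first column, $\psi$ lies in the range of $A_F$. So $\phi_F^*=\psi$, and
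\[
V(F)=\tfrac13\quad(k=1),\qquad V(F)=\tfrac1{45}\quad(k=2),
\]
for every $\tau$. Asymptotically, $\widehat\theta_n$ is as precise as if the first column were measured directly.
\end{ex}

\begin{ex}[The information bound can be too small]\label{ex:gap}\normalfont
In Example \ref{ex:gain}, take $k=1$ and give both nodes of the second column the law $H_1$. The four path laws now coincide, and $\epsilon\in L$ implies $\phi_F\in\cT_F$. Hence $V(F)=4\,\V Y\asymp\tau^2$.

On the other hand, $Y$ still reveals both contributions. Therefore
\[
(A_Fh)(p,y)=h_{(p_1,1)}(\{y\})+h_{(p_2,2)}(\lfloor y\rfloor).
\]
These functions are orthogonal to $\phi_F-\psi=2\epsilon_p(\lfloor y\rfloor-\E\lfloor Y\rfloor)$, so $V_0(F)=1/3$. The contributions are nonnegative, and Theorem \ref{thm:lower} shows that the local minimax variance is $V(F)$. Thus the passage to nearby laws in Lemma \ref{lem:approx} cannot be omitted.
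\end{ex}

\appendix

\section{A weighted deconvolution lemma}
For $a\ge0$, let $L^1_a$ be the convolution algebra of complex functions $f$ with $\int(1+|x|)^a|f(x)|\,dx<\infty$. We use Wiener's lemma for polynomial weights \cite[Chapter III]{GRS}: if $f\in L^1_a$ and $1+\cF f$ has no real zero, then $1/(1+\cF f)=1+\cF\tilde f$ for some $\tilde f\in L^1_a$.

\begin{lemma}\label{lem:wiener}
Let $G$ be a law with a finite absolute moment of order $a$, and suppose that $\varphi=\cF G$ has no real zero. Let $K$ be a real Schwartz function such that $\cF K$ has compact support. Then $\cF K/\varphi=\cF\rho$ for a real $\rho\in L^1_a$.
\end{lemma}

\begin{proof}[\textbf{Proof}]
Choose $\kappa\in C_c^\infty(\R)$ with $0\le\kappa\le1$ and $\kappa=1$ on the support of $\cF K$. The function $u=1+\kappa(|\varphi|^2-1)$ is positive. Multiplication by $\varphi$ or $\overline\varphi$ preserves $\cF L^1_a$, and $\kappa\in\cF L^1_a$. So $u-1\in\cF L^1_a$. By Wiener's lemma,
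\[
\cF K/\varphi=\cF K\cdot\overline\varphi/u\in\cF L^1_a .
\]
Replacing $t$ by $-t$ conjugates this function, so $\rho$ is real.
\end{proof}

\section{Square integrable densities and convolution}
All measures here are finite Borel measures on $\R$. The measures $\Lambda,\Lambda'$ are positive, and $\alpha,\rho$ are signed. Recall that $\alpha\prec\Lambda$ means $\alpha=g\Lambda$ with $g\in L^2(\Lambda)$. For fixed $\Lambda$, such measures $\alpha$ form a vector space.

\begin{lemma}\label{lem:density}
Let $\alpha\prec\Lambda$. If $\Lambda\le C\Lambda'$, then $\alpha\prec\Lambda'$. For every $\rho$ we have $\alpha*\rho\prec\Lambda*|\rho|$. If $\rho$ is a probability measure, this convolution does not increase the $L^2$ norm of the density.
\end{lemma}

\begin{proof}[\textbf{Proof}]
By the Riesz representation theorem, $\alpha$ has a density of norm at most $B$ in $L^2(\Lambda)$ if and only if $|\int f\,d\alpha|\le B\|f\|_{L^2(\Lambda)}$ for all bounded Borel $f$. This gives the first claim. For the others, write $\alpha=g\Lambda$. The Cauchy--Schwarz inequality for $\Lambda\otimes|\rho|$ gives
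\[
\Big|\iint f(x+y)g(x)\,\Lambda(dx)\rho(dy)\Big|\le\|g\|_{L^2(\Lambda)}\;|\rho|(\R)^{1/2}\;\|f\|_{L^2(\Lambda*|\rho|)} .\qedhere
\]
\end{proof}

\end{document}
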